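# Sharp Consensus Step Sizes for Decentralized Optimization with Random Activation and Top-k Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms can save communication by letting agents sleep and by sparsifying their messages. The private algorithm of Huo et al. does both, and its consensus step depends on the activation probability $p$ and the sparsity $k/d$ only through their product. This paper asks how large the step $\gamma$ can be, and whether the two savings are interchangeable. For $p=1$ and $k\mid d$, we prove that gossip with $\mathtt{Top}_k$ is stable if and only if $\gamma\lambda_n<2k/d$, where $\lambda_n$ is the largest Laplacian eigenvalue. This holds on every connected graph, and the limit is up to four times what the usual contraction inequality can certify. For $p<1$, stability extends to $\gamma\lambda_n=(2-o(1))pk/d$ as $d/k\to\infty$, and no larger constant gives uniform error bounds. Sleeping alone has a different threshold, which we determine exactly on walk-regular graphs and which can be about half as large at the same cost. We also derive the optimal consensus speed and bound the disagreement caused by privacy noise.

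## I. Introduction

In decentralized optimization, agents keep their models close by averaging with their neighbors. With exact messages, averaging converges precisely when $\gamma\lambda_n<2$ [2]. When bandwidth is limited, agents average public replicas of their models and refresh these only in part. Huo et al. [1] combine this idea with Gaussian noise in their algorithm DO-ADP. Each agent wakes with probability $p$ and then corrects the $k$ worst of the $d$ coordinates of its replica.

Replica gossip was introduced by Koloskova et al. [3], and it is closely related to error feedback [4]. Their analysis, which [1] follows, uses a small step and gives a rate quadratic in the spectral gap. Zhang et al. [5] improved the rate, and error recursions such as that of [6] allow steps of order $k/d$. Thomsen et al. [7], [8] analyzed error feedback tightly over the class of contractive compressors. Other works accelerate gossip by changing the recursion; see [9] and the discussion in [10]. These analyses describe $\mathtt{Top}_k$ by its contraction factor. That factor is the same for $\mathtt{Top}_k$, $\mathtt{Random}_k$ and sleeping at equal cost, so it cannot separate them.

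In networked control, $\mathtt{Top}_1$ with replicas is the try-once-discard protocol [11], whose classical analysis also rests on a contraction factor [12]. Linear systems with random losses have exact mean-square tests [15], [16], but these do not cover a state-dependent selection rule. To our knowledge, the exact step size limit for $\mathtt{Top}_k$ has not been determined before.

We compare $\mathtt{Top}_k$ with cyclic transmission through a potential that weights each error by its rank. Our contributions are as follows:

1) We prove a sharp energy inequality for $\mathtt{Top}_k$ (**Lemma 1**). It gives the exact stability threshold on every graph when $p=1$ and $k\mid d$ (**Theorems 1 and 2**), and the best uniform leading constant for every $p$ (**Theorem 3**).

2) We find the exact threshold for sleeping and for $\mathtt{Random}_k$ on walk-regular graphs (**Theorem 4**). It shows that the communication rate does not determine stability.

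3) We obtain the optimal consensus speed with its leading constant, a smaller consensus error for DO-ADP, and the step size limit of gradient descent with $\mathtt{Top}_k$ error feedback (**Corollaries 1–3**).

Section II formulates the problem and Section III constructs the potential. Sections IV and V treat stability and convergence. Section VI gives examples, and Section VII concludes.

*Notation:* Agent vectors are stacked as the rows of $n\times d$ matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The matrix $M^\perp$ is $M$ with its average row subtracted from every row. We write $m=\lceil d/k\rceil$, and $q=pk/d$ is the communication rate.

## II. Preliminaries and Problem Formulation

### A. Basic Setup

**Assumption 1.** The weight matrix $W$ is symmetric, nonnegative and doubly stochastic, and its graph is connected with $n\ge2$ agents.

This assumption holds throughout. The eigenvalues of $L=I-W$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$, and $\kappa=\lambda_n/\lambda_2$. The spectral gap $\rho$ of [1] satisfies $\rho\le\lambda_2$.

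The sparsifier $\mathcal S=\mathtt{Top}_k$ keeps $k$ entries of largest magnitude and zeroes the others, with any rule for ties. The sparsifier $\mathtt{Random}_k$ keeps a uniformly random set of $k$ entries, drawn independently at each use.

### B. Gossip with Replicas

Agent $i$ has a state $x_{i,t}\in\mathbb R^d$ and a replica $\hat x_{i,t}$. For a step $\gamma>0$, they evolve by
$$
\begin{aligned}
x_{i,t+1}&=x_{i,t}+\gamma\sum_j w_{ij}(\hat x_{j,t}-\hat x_{i,t})+u_{i,t},\\
\hat x_{i,t+1}&=\hat x_{i,t}+\eta_{i,t}\,\mathcal S(x_{i,t+1}-\hat x_{i,t}).
\end{aligned}\tag{1}
$$
The activations $\eta_{i,t}\sim\mathtt{Bern}(p)$, $0<p\le1$, are independent of each other and of the past.

In DO-ADP the input is $u_{i,t}=-\alpha\eta_{i,t}m_{i,t+1}$. The momentum $m_{i,t+1}$ equals $\beta m_{i,t}$ plus, if the agent is active, a stochastic gradient of norm at most $G_0$ and independent $\mathcal N(0,\sigma^2I)$ noise. We treat $\sigma$ as given and make no privacy claim.

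Let $X_t$ have rows $x_{i,t}-\bar x_t$, where $\bar x_t$ is the average state. Let $E_t$ have rows $e_{i,t}=x_{i,t}-\hat x_{i,t}$. With $Y_t=X_t-E_t$ and $G_t=\gamma LY_t$, recursion (1) becomes
$$
X_{t+1}=X_t-G_t+U_t^\perp,\qquad Z_t=E_t-G_t+U_t,\qquad e_{i,t+1}=z_{i,t}-\eta_{i,t}\mathcal S(z_{i,t}).\tag{2}
$$

**Definition 1.** Recursion (1) is *stable* if, with zero inputs, $\mathbb E[\|X_t\|^2+\|E_t\|^2]\to0$ for all initial states and replicas. Its *relaxation time* is the infimum of those $T>1$ for which this expectation is always $O((1-1/T)^t)$.

### C. Problem Statement

We study three questions:

(a) For which steps $\gamma$ is (1) stable?

(b) Does the answer depend on $p$ and $k/d$ only through $q$?

(c) What consensus speed and accuracy do the admissible steps give?

## III. Potential Function Development

Under cyclic transmission, an error that has waited $a$ rounds is a sum of $a$ inputs. Its square divided by $a$ is therefore at most their energy. This estimate is standard for sampled-data systems [13].

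Under $\mathtt{Top}_k$, a coordinate can wait forever. We replace its true age by a virtual age determined by its rank. Rank-based arguments also appear in the analysis of greedy cup emptying [14].

Define
$$
\omega_1=1+2\sqrt{1-p},\qquad \omega_{j+1}=\omega_j+1+\frac{1-p}{\omega_j},\qquad \tau=\frac{\omega_m+1-p}{p}.
$$
Since $\omega_j\ge j$, summing the recursion gives
$$
m\le p\tau\le m+\sqrt{1-p}\,(4+\ln m).\tag{3}
$$
Thus $\tau=m$ when $p=1$, and $q\tau\to1$ uniformly in $p$ as $d/k\to\infty$.

**Lemma 1.** For every $\tau'>\tau$ there is a function $\Phi:\mathbb R^d\to\mathbb R$, homogeneous of degree two, with
$$\|e\|^2\le\Phi(e)\le\frac{\tau'}{\tau'-\tau}\|e\|^2,$$
such that for all $e,g\in\mathbb R^d$, $z=e-g$ and $\eta\sim\mathtt{Bern}(p)$,
$$
\mathbb E\big[\Phi(z-\eta\mathcal S(z))+\eta\|\mathcal S(z)\|^2\big]\le\Phi(e)+\tau'\|g\|^2.\tag{4}
$$

*Proof.* We first choose the virtual ages. Take $\xi_0>\sqrt{1-p}$ and set
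$$\xi_{j+1}=\xi_j+1+\frac{1-p}{\xi_j},\qquad a_j=\frac{\xi_j+1-p}{p}.$$
On $(\sqrt{1-p},\infty)$, the map $\xi_j\mapsto\xi_{j+1}$ is increasing, unbounded and 1-Lipschitz, and it tends to $\omega_1$ at the left endpoint. We can therefore choose $\xi_0$ so that $a_m=\tau'$, and then $a_0\ge\tau'-\tau$. The ages $a_j$ increase with $j$. From $pa_{j+1}=(\xi_j+1)(\xi_j+1-p)/\xi_j$ we get
$$
\frac{1-p}{a_j}+\frac{p}{a_{j+1}}=\frac{p}{\xi_j+1}=\frac1{a_j+1}.\tag{5}
$$

Append zero coordinates so that $d=mk$. For nonincreasing nonnegative weights $c=(c_0,\dots,c_{m-1})$, define
$$
Q_c(z)=\min_{(B_0,\dots,B_{m-1})}\ \sum_{j=0}^{m-1}c_j\|z_{B_j}\|^2,
$$
where the minimum runs over ordered partitions of the coordinates into blocks of size $k$. By the rearrangement inequality, sorting the entries by increasing magnitude is optimal for all such $c$ at once. Hence $Q_c(z)$ is linear in $c$.

Put $c_j=\tau'/a_j$, so that $c_m=1$, and let $\Phi=Q_{(c_0,\dots,c_{m-1})}$. The stated bounds on $\Phi$ follow. A transmission zeroes the largest block and moves every other block up one rank, so
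$$\Phi(z-\mathcal S(z))+\|\mathcal S(z)\|^2=Q_{(c_1,\dots,c_m)}(z).$$
By (5), the left side of (4) equals $Q_{c'}(z)$ with $c'_j=\tau'/(a_j+1)$. Bound this minimum using the partition that is optimal for $e$. Then apply
$$\frac{\|e_B-g_B\|^2}{a+1}\le\frac{\|e_B\|^2}{a}+\|g_B\|^2$$
to each block to obtain (4). ∎

**Remark 1.** Let $p=1$ and start from zero error. Summing (4) and letting $\tau'\downarrow m$ gives $\sum_t\|\mathcal S(z_t)\|^2\le m\sum_t\|g_t\|^2$ for every input sequence. Thus $\mathtt{Top}_k$ obeys the energy bound of cyclic transmission, although its delays are unbounded.

## IV. Stability Analysis

This section addresses questions (a) and (b).

### A. Top-k Sparsification

**Theorem 1.** Recursion (1) is stable whenever $\gamma\lambda_n<2/\tau$. More precisely, choose $\nu\in(0,1]$ such that $\tau_\nu=(1+\nu)^3\tau$ satisfies $\tau_\nu\gamma\lambda_n<2$, and put
$$
r=\min_{\lambda\in\{\lambda_2,\lambda_n\}}\gamma\lambda(2-\tau_\nu\gamma\lambda),\qquad T=\frac1r+\frac{5\tau}{\nu}.
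$$
Then, with zero inputs,
$$
\mathbb E\big[\|X_t\|^2+\nu\|E_t\|^2\big]\le\Big(1-\frac1T\Big)^t\Big(\|X_0\|^2+\frac4\nu\|E_0\|^2\Big).
$$

*Proof.* Take $\Phi$ from Lemma 1 with $\tau'=(1+\nu)\tau$, and define
$$
\Psi(E)=(1+\nu)\sum_i\Phi(e_i),\qquad V=\|X\|^2-\|E\|^2+\Psi(E).
$$
We have $(1+\nu)\|E\|^2\le\Psi(E)\le(4/\nu)\|E\|^2$. It therefore suffices to show that $V$ contracts by $1-1/T$ in expectation.

Condition on the present state and mark next values by $+$. By (2),
$$
\|X^+\|^2-\|Z\|^2=\|X\|^2-\|E\|^2-2\langle Y,G\rangle,
$$
and $\|Z\|^2=\|E^+\|^2+\sum_i\eta_i\|\mathcal S(z_i)\|^2$. Hence
$$
V^+=\|X\|^2-\|E\|^2-2\langle Y,G\rangle+\Psi(E^+)+\sum_i\eta_i\|\mathcal S(z_i)\|^2.\tag{6}
$$

Let $\mu=\nu/(5\tau)$. Apply (4) to the decomposition $z_i=(1-\mu)e_i-(g_i-\mu e_i)$, and then use Young's inequality:
$$
\begin{aligned}
\mathbb E\Big[\Psi(E^+)+\sum_i\eta_i\|\mathcal S(z_i)\|^2\Big]
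&\le(1-\mu)^2\Psi(E)+(1+\nu)^2\tau\|G-\mu E\|^2\\
&\le\Big[(1-\mu)^2+\frac{4\tau\mu^2}{\nu}\Big]\Psi(E)+\tau_\nu\|G\|^2\\
&\le(1-\mu)\Psi(E)+\tau_\nu\|G\|^2.
\end{aligned}
$$
Diagonalizing $L$ gives $2\langle Y,G\rangle-\tau_\nu\|G\|^2\ge r\|Y^\perp\|^2$. Substituting in (6), we obtain
$$\mathbb EV^+\le V-r\|Y^\perp\|^2-\mu\Psi(E).$$

Finally, $\|X\|\le\|Y^\perp\|+\|E\|$ and $\|E\|^2\le\Psi(E)$. By the Cauchy–Schwarz inequality,
$$
V\le\big(\|Y^\perp\|+\sqrt{\Psi(E)}\big)^2\le\Big(\frac1r+\frac1\mu\Big)\big(r\|Y^\perp\|^2+\mu\Psi(E)\big).
$$
Thus $\mathbb EV^+\le(1-1/T)V$. ∎

The next result is a converse on every graph. Its second part shows that privacy noise can trigger the instability from the usual initialization.

**Theorem 2.** Let $p=1$.

i) If $\gamma\lambda_n\ge2/\lfloor d/k\rfloor$, then (1) is not stable. In particular, when $k\mid d$,
$$\text{recursion (1) is stable}\iff\gamma\lambda_n<\frac{2k}{d}.$$

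ii) Suppose that $\gamma\lambda_n>2/\lfloor d/k\rfloor$ and that some eigenvector for $\lambda_n$ has no zero entry. Let the replicas start at zero, and let all input entries be i.i.d. nondegenerate centered Gaussians. Then $\|X_t\|$ grows exponentially with positive probability.

*Proof.* See Appendix A. ∎

**Remark 2.** No analysis that uses only $\|\mathcal S(z)-z\|^2\le(1-k/d)\|z\|^2$ can reach this threshold when $k<d$. The map $z\mapsto(1+\theta)z$ with $\theta=\sqrt{1-k/d}$ satisfies that inequality. With this map, the top mode has characteristic polynomial
$$s^2-\big(1-\theta-(1+\theta)\gamma\lambda_n\big)s-\theta.$$
It has a root at or below $-1$ once $\gamma\lambda_n\ge2k/(d(1+\theta)^2)$. The threshold of $\mathtt{Top}_k$ is larger by the factor $(1+\theta)^2$, which tends to $4$ as $k/d\to0$.

Now let $p$ be arbitrary and $\gamma\lambda_n=cq$. If $c<2$ and $d/k$ is large, Theorem 1 and (3) bound the amplification
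$$
\mathcal A=\sup_{t,X_0,E_0}\frac{\mathbb E[\|X_t\|^2+\|E_t\|^2]}{\|X_0\|^2+\|E_0\|^2}
$$
by a constant that depends only on $c$. The value $2$ cannot be raised.

**Theorem 3.** Fix $p\in(0,1]$ and $c\in(2,3]$. Take the star on $n$ agents with edge weights $1/n$, and let $k=1$, $d=n$ and $\gamma\lambda_n=cq$. Then $\mathcal A\to\infty$ as $n\to\infty$.

*Proof.* See Appendix B. ∎

### B. Sleeping and Random Sparsification

Call $W$ *walk-regular* if each of its powers has a constant diagonal. This includes all circulant matrices, and hence the experimental network of [1] with equal edge weights.

**Theorem 4.** Let $W$ be walk-regular. Suppose that $k=d$, or that $\mathcal S$ is replaced by $\mathtt{Random}_k$. Then (1) is stable if and only if
$$
q\gamma\lambda_n<4-2q\qquad\text{and}\qquad\sum_{j=1}^n\frac{(2-q)\gamma\lambda_j-2q}{4-2q-q\gamma\lambda_j}<0.\tag{7}
$$

*Proof.* See Appendix C. The argument evaluates a mean-square small-gain test, in the sense of [15], in closed form. ∎

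**Remark 3.** Let $\ell=1-w_{ii}$. This is the mean eigenvalue of $L$, and $\lambda_n\le2\ell$ by Gershgorin's theorem. The second condition in (7) says that $(2-q)\gamma\tilde\lambda<2q$, where $\tilde\lambda$ is a weighted mean of the eigenvalues with increasing weights. Hence $\tilde\lambda\ge\ell$, and stable steps have $\gamma\lambda_n=O(q)$. The weights then agree up to a factor $1+O(q^2)$, so the threshold is $(1+O(q))\,q/\ell$ as $q\to0$.

The threshold of $\mathtt{Top}_k$ with $p=1$ is $2q/\lambda_n$. The ratio of the two tends to $2\ell/\lambda_n\in[1,2)$, which is $2(n-1)/n$ on the complete graph with equal weights. Thus sleeping is interchangeable with $\mathtt{Random}_k$, but not with $\mathtt{Top}_k$.

## V. Convergence Analysis

We turn to question (c), again with $\mathcal S=\mathtt{Top}_k$.

**Corollary 1.** There is a step for which the relaxation time is at most $\tau(\kappa/4+13\sqrt\kappa)$. If $p=1$ and $k\mid d$, no step gives a relaxation time below $\tau\kappa/4$.

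*Proof.* In Theorem 1, take $\nu=\kappa^{-1/2}$ and $\gamma=2/(\tau_\nu(\lambda_2+\lambda_n))$. Then
$$
\frac T\tau=(1+\nu)^3\frac{(\kappa+1)^2}{4\kappa}+5\sqrt\kappa\le\frac\kappa4+13\sqrt\kappa.
$$
For the converse, let $E_0=0$ and let $X_0$ have a single nonzero column, equal to an eigenvector for $\lambda_2$. Sparsification then discards nothing, so each round multiplies $\|X_t\|^2$ by $(1-\gamma\lambda_2)^2$. By Theorem 2, this factor exceeds $1-4/(\tau\kappa)$ for every stable step. ∎

**Remark 4.** Uncompressed gossip with its best constant step has relaxation time $(\kappa+1)^2/(4\kappa)$ and sends $d$ coordinates per agent per round. As $\kappa$ and $d/k$ grow, (1) matches its speed per transmitted coordinate, including the leading constant. This count excludes the cost of sending indices.

**Corollary 2.** Take $\gamma,\nu,T$ as in Theorem 1. Let $U_t=B_t+\Xi_t$, where $\mathbb E\|B_t\|^2\le b^2$ and $\mathbb E\|\Xi_t\|^2\le s^2$. Assume that $\Xi_t$ has mean zero given the past, the current activations and $B_t$. Then
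$$
\limsup_{t\to\infty}\mathbb E\|X_t\|^2\le\frac{8T}{\nu}(3Tb^2+s^2).
$$
For DO-ADP with $\gamma=1/(8\tau\lambda_n)$, this gives
$$
\limsup_{t\to\infty}\mathbb E\|X_t\|^2=O\Big(\frac{\alpha^2np\,(G_0^2+\sigma^2d)}{(1-\beta)^2\rho^2q^2}\Big).
$$
When $\beta=0$, the noise term improves to $O(\alpha^2np\,\sigma^2d/(\rho q))$.

*Proof.* See Appendix D. ∎

The corresponding bound in [1, Lemma 3] has $\rho^4q^2$ in the denominator of both terms. Lemma 1 also applies to the error feedback method of [4].

**Corollary 3.** Let $F$ be convex and $L_F$-smooth with a minimizer $x^*$. Starting from $x_0=y_0$, iterate
$$x_{t+1}=x_t-\gamma\nabla F(y_t),\qquad y_{t+1}=y_t+\eta_t\mathcal S(x_{t+1}-y_t).$$
If $\gamma\tau L_F<2$, then
$$
\sum_{t\ge0}\mathbb E[F(y_t)-F(x^*)]\le\frac{\|x_0-x^*\|^2}{2\gamma\min\{1,\,2-\gamma\tau L_F\}}.
$$
The sum remains finite for every initial pair $(x_0,y_0)$. If $p=1$, $k\mid d$ and $\gamma\ge2k/(dL_F)$, it is infinite for $F(x)=L_F\|x\|^2/2$ and some initial pair.

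*Proof.* Put $e=x-y$ and $V=\|x-x^*\|^2-\|e\|^2+\Phi(e)\ge0$. The computation in (6), followed by (4), gives
$$
\mathbb EV^+\le V-2\gamma\langle y-x^*,\nabla F(y)\rangle+\tau'\gamma^2\|\nabla F(y)\|^2.
$$
Write $\Delta=F(y)-F(x^*)$. Smooth convexity gives
$$\langle y-x^*,\nabla F(y)\rangle\ge\Delta+\frac{\|\nabla F(y)\|^2}{2L_F},\qquad\|\nabla F(y)\|^2\le2L_F\Delta.$$
Hence $\mathbb EV^+\le V-2\gamma\min\{1,2-\gamma\tau'L_F\}\Delta$. Summing proves finiteness. When $e_0=0$, letting $\tau'\downarrow\tau$ gives the bound. The last claim follows from trajectory (8) in Appendix A with $a=\gamma L_F$. ∎

## VI. Numerical Examples

Table I evaluates our formulas for $W=\mathbf 1\mathbf 1^\top/n$ with $n\to\infty$. No simulation is involved.

**Table I.** Consensus steps at communication rate $q=0.1$.

| Quantity | $\gamma$ |
|---|---|
| Step prescribed in [1] | $0.0045$ |
| Ceiling for contraction-based analyses, $p=1$ | $0.053$ |
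| Threshold for sleeping or $\mathtt{Random}_k$ | $0.105$ |
| Threshold for $\mathtt{Top}_k$, $p=0.5$, $k/d=0.2$ | at least $0.134$ |
| Threshold for $\mathtt{Top}_k$, $p=1$, $k/d=0.1$ | $0.2$ |

Occasional sleep can also enlarge the stable range. On the balanced complete bipartite graph, $L$ has simple eigenvalues $0$ and $2\ell$, and all others equal $\ell$. By (7), the threshold for $\gamma\lambda_n$ tends to
$$\min\Big\{\frac{4q}{2-q},\ \frac{4-2q}{q}\Big\}$$
as $n\to\infty$. At $q=2\sqrt2-2$ this equals $2\sqrt2$, above the limit $2$ for exact messages. In the mean dynamics, stale replicas act as momentum, an effect known from asynchronous SGD [17].

## VII. Conclusion

We determined the exact consensus step size limit of $\mathtt{Top}_k$ gossip with full activation and $k\mid d$, and its best uniform leading constant under random activation. Sleeping and random sparsification obey a different law, so the rate $pk/d$ does not determine stability.

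Two cases remain open. When $p<1$ and $k<d$, we do not know the exact threshold on a given graph. When $p=1$ and $k\nmid d$, we locate the threshold for $\gamma\lambda_n$ only between $2/\lceil d/k\rceil$ and $2/\lfloor d/k\rfloor$.

## Appendix A: Proof of Theorem 2

*Part i).* Let $a=\gamma\lambda_n$ and $Lv=\lambda_nv$ with $v\ne0$. Consider states of the form $\hat x_i=v_iy$ and $e_i=v_ie$. As long as the $\mathtt{Top}_k$ selection for $z=e-ay$ is unique, this form is preserved, and
$$y^+=y+\mathcal S(z),\qquad e^+=z-\mathcal S(z).$$

If $a=2/\lfloor d/k\rfloor$, let $h=\lfloor d/k\rfloor$. Otherwise let $h=\lfloor2/a\rfloor+1$. In both cases $hk\le d$ and $\varrho=(ha-1)^{1/h}\ge1$. If $h\ge2$, then $a\le2/(h-1)$, so
$$\varrho^h\le\frac{h+1}{h-1}<\Big(\frac h{h-1}\Big)^h.$$

Choose $h$ disjoint blocks of $k$ coordinates and set all other coordinates to zero. On block $j=0,\dots,h-1$, give every entry the values
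$$
y_j=\varrho^j,\qquad e_j=-a(h-1-j)\varrho^j.\tag{8}
$$
Then $|z_j|=a(h-j)\varrho^j$. For $j\ge1$,
$$(1-j/h)\varrho^j\le\big((1-1/h)\varrho\big)^j<1,$$
so block $0$ is the unique selection. Its replica becomes $1-ha=-\varrho^h$ and its error becomes zero.

The new state is $\varrho$ times (8), up to a cyclic relabeling of the blocks and a sign change on one block. These operations commute with the dynamics. Hence $\|X_t\|=\varrho^t\|X_0\|$ with $X_0\ne0$, and (1) is not stable. Theorem 1 gives the other direction of the equivalence.

*Part ii).* Now $\varrho>1$, and we take $v$ with no zero entry. Consider the linear periodic system in which all agents send the $h$ blocks cyclically. Once a block has been sent, each input-free period multiplies its replicas by $I-h\gamma L$, whose spectral norm is $\varrho^h$. Unused coordinates grow at most linearly. The transition matrices over $t$ rounds therefore have norm $O(\varrho^t)$.

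Scale trajectory (8) by a factor $M$, and start this linear system within distance $1$ of the scaled trajectory's state at time $1$. For some $K$, the event $\sum_t\varrho^{-t}\|U_t\|\le K$ has positive probability. On this event, the solution stays within $C\varrho^t$ of the scaled trajectory, where $C$ does not depend on $M$.

Along the scaled trajectory, each agent's selected entries exceed its other entries in magnitude by at least $c'M\varrho^t$, for some $c'>0$. For large $M$, induction shows that $\mathtt{Top}_k$ makes the cyclic selections forever. Then $\|X_t\|$ grows like $\varrho^t$.

It remains to reach such a starting point. Inputs can prescribe $Z_t$ freely. Use $h$ rounds to load the replicas of the scaled trajectory, with $Z_t$ supported on one block per round. In one further round, give $Z_t$ its initial value on that trajectory. All these selections are strict, so an open set of input sequences ends within distance $1$ of the required state. This set has positive Gaussian probability, and later inputs are independent of it. ∎

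## Appendix B: Proof of Theorem 3

Here $\lambda_n=1$ and $\gamma=cp/n$. Put $R=c-1\in(1,2]$ and rescale time as $s=pt/n$. Start the leaves at zero. Give coordinate $j$ of the hub the replica $R^{j/n}$ and the error $-c(1-j/n)R^{j/n}$. Then $\|X_0\|^2+\|E_0\|^2=O(n)$.

Each replica entry is an initial value or an earlier state entry. The running maximum of all entries thus grows by a factor of at most $1+2\gamma$ per round. On bounded intervals of $s$, all entries stay bounded and the leaf entries stay $O(1/n)$.

Consequently, a hub coordinate with replica $y$, last sent at time $s'$, has error $-c(s-s')y+o(1)$ at time $s$. Sending it multiplies $y$ by $1-c(s-s')$, up to perturbations of total size $o(1)$.

Use one activation sequence of the hub for all $n$. Almost surely, the number of activations in $[0,s]$ is $ns+o(n)$, locally uniformly in $s$. Fix such a sequence.

Call the $l$-th transmission of coordinate $j$ the *job* $\zeta=j/n+l-1$, and let $t(\zeta)$ be its rescaled time. Set $t(\zeta)=\zeta$ for $-1<\zeta\le0$, in agreement with the initial errors. Job $\zeta$ is *pending* between $t(\zeta-1)$ and $t(\zeta)$. We claim that, for $S=0,\frac1{20},\frac2{20},\dots$ and uniformly in $\zeta$,
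$$
t(\zeta)=\zeta+o(1)\ \text{ for }\zeta\le S,\qquad t(\zeta)\ge S-o(1)\ \text{ for }\zeta>S.\tag{9}
$$
This holds at $S=0$. Assume it at $S$, and consider times $S-o(1)\le s\le S+0.1$.

A pending job $\zeta\in(S,S+1]$ has replica magnitude $R^\zeta+o(1)$ and error magnitude
$$c(s-\zeta+1)R^\zeta+o(1).\tag{10}$$
Since $1.1\ln2<1$, the main term decreases in $\zeta$ with slope bounded away from zero. For $\zeta\le S+0.2$, it is at least $0.8cR^S-o(1)$. Some of these $0.2n+O(1)$ jobs remain pending throughout the window, because it contains only $0.1n+o(n)$ activations.

A pending job $\zeta>S+1$ has waited at most $0.1+o(1)$. Its replica has magnitude at most $4.6R^S+o(1)$. Indeed, its ancestor in $(S,S+1]$ had magnitude at most $2R^S+o(1)$ and waited at most $1.1+o(1)$. That transmission multiplied the magnitude by at most $2.3+o(1)$, and later ones by at most $1$. The error of this job is therefore at most $0.46cR^S+o(1)$, so it is not selected in the window.

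By (10), after time $S+o(1)$ the hub executes the jobs in $(S,S+1]$ in increasing order, except for interchanges of jobs whose labels differ by $o(1)$. Counting activations gives (9) at $S+1/20$, which completes the induction.

By (9), at any fixed time $S$ all hub replicas have magnitude at least $R^S-o(1)$. The entries of the average state are $O(1/n)$. At that time,
$$\|X\|^2+\|E\|^2\ge\tfrac12\|Y\|^2\ge\tfrac n2\big(R^{2S}-o(1)\big).$$
Fatou's lemma gives $\liminf_n\mathcal A\ge c''R^{2S}$, with $c''>0$ independent of $S$. Since $S$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 4

In both cases, each agent refreshes a given coordinate independently with probability $q$. It suffices to study one coordinate. With $y,e\in\mathbb R^n$ the corresponding columns of $Y,E$ and $z=e-\gamma Ly$,
$$y^+=y+qz+w,\qquad e^+=(1-q)z-w.$$
Given the past, the entries $w_i$ are independent and centered, with variances $q(1-q)z_i^2$.

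On the eigenspace of $\lambda$, put $a=\gamma\lambda$. The mean dynamics have characteristic polynomial $s^2-(2-q-qa)s+1-q$, whose value at $-1$ is $4-2q-qa$. If the first condition in (7) fails, there is a root at or below $-1$, and the recursion is not stable. Assume from now on that this condition holds.

Let $P_\lambda$ be the spectral projector, of rank $n_\lambda$, and write $y_\lambda=P_\lambda y$, and likewise for the other vectors. Define
$$
H_\lambda=\frac{a(2-q)}{2q}\|y_\lambda\|^2-a\langle y_\lambda,e_\lambda\rangle+\|e_\lambda\|^2,\qquad D_\lambda=\frac q2(4-2q-qa)>0.
$$
For $\lambda>0$, the form $H_\lambda$ is positive definite. For $\lambda=0$, we have $y_0=-e_0$. Hence $H=\sum_\lambda H_\lambda/D_\lambda$ is equivalent to the squared norm of the state.

The projector $P_\lambda$ is a polynomial in $W$, so all its diagonal entries equal $n_\lambda/n$. Thus $\mathbb E\|w_\lambda\|^2=q(1-q)(n_\lambda/n)\|z\|^2$, conditionally on the past. Substitute $e_\lambda=z_\lambda+ay_\lambda$ and expand. The terms in $\langle y_\lambda,z_\lambda\rangle$ cancel, leaving
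$$
\mathbb EH_\lambda^+-H_\lambda=-D_\lambda\|z_\lambda\|^2+\Big(1+\frac{a(2+q)}{2q}\Big)q(1-q)\frac{n_\lambda}{n}\|z\|^2.
$$
Dividing by $D_\lambda$ and summing gives
$$
\mathbb EH^+-H=\frac{\|z\|^2}{nq}\sum_{j=1}^n\frac{(2-q)\gamma\lambda_j-2q}{4-2q-q\gamma\lambda_j}.
$$

If the sum is nonnegative, $\mathbb EH$ never decreases, and the recursion is not stable. If it is negative, then $\sum_t\mathbb E\|z_t\|^2<\infty$. Since $\|e_{t+1}\|\le\|z_t\|$ and $\gamma Ly_t=e_t-z_t$, both $e_t$ and $y_t^\perp$ tend to zero in mean square. So does the corresponding column $y_t^\perp+e_t^\perp$ of $X_t$. ∎

## Appendix D: Proof of Corollary 2

Use $V$ from the proof of Theorem 1, and fix the current activations. Then
$$V^+=\|X^+\|^2+\sum_iQ_{c^{(i)}}(z_i).$$
For an inactive agent, $c^{(i)}_j=(1+\nu)c_j-1$. For an active agent, these weights are shifted by one rank and the last weight is zero. In both cases they are nonincreasing and lie in $[0,4/\nu-1]$.

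Thus $\sqrt{V^+}$ is a minimum of seminorms of $(X^+,Z)$, and adding $B_t$ increases it by at most $2\|B_t\|/\sqrt\nu$. When adding $\Xi_t$, keep the partitions that were optimal just before. The cross terms have mean zero, so $\mathbb EV^+$ increases by at most $4s^2/\nu$. The contraction in Theorem 1 and Young's inequality give
$$
\begin{aligned}
\mathbb EV_{t+1}&\le\Big(1+\frac1{2T}\Big)\Big(1-\frac1T\Big)\mathbb EV_t+\frac4\nu\big((1+2T)b^2+s^2\big)\\
&\le\Big(1-\frac1{2T}\Big)\mathbb EV_t+\frac4\nu(3Tb^2+s^2).
\end{aligned}
$$
Iterating proves the first claim.

For DO-ADP, take $\nu=1$. Then $r\ge1/(8\tau\kappa)$, so $T\le13\tau\kappa$. Since $\tau\le10/q$ by (3) and $\kappa\le2/\rho$, we have $T=O(1/(\rho q))$. Jensen's inequality gives
$$\mathbb E\|m_{i,t}\|^2\le\frac{p(G_0^2+\sigma^2d)}{(1-\beta)^2},$$
as in [1, Lemma 2]. Taking $B_t=U_t$ and $\Xi_t=0$ yields the general bound. When $\beta=0$, put the Gaussian term in $\Xi_t$, so that $b^2=\alpha^2npG_0^2$ and $s^2=\alpha^2np\,\sigma^2d$. ∎
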